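# Sharp Lower Bounds for Fisher–Rao Mirror Descent on Wasserstein Barycenters in the Plane

Claude

*Autonomous unpublished manuscript*

## Abstract

Xu, Zhu and Chen compute unregularized Wasserstein barycenters by mirror descent in the Fisher–Rao geometry. Their best-iterate error after $T$ steps is $O(\sqrt{D/T})$ when the barycenter has KL divergence at most $D$ from the initialization, and $O(\log T/\sqrt T)$ for discrete inputs. We prove matching worst-case lower bounds, using planar instances that depend on $T$. For $3\le D\le T$ and every step-size schedule, some smooth input and initial density force an error of order $\sqrt{D/T}$. From the uniform initialization, four discrete inputs force the error $\log T/\sqrt T$ under both schedules those authors analyze. If the potentials also carry a random perturbation, which may be as small as $\exp(-T^{1/3})$, the best rate for discrete inputs over all nonincreasing schedules is of exact order $\sqrt{\log T/T}$.

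## 1 Introduction

A Wasserstein barycenter minimizes a weighted sum of squared transport distances to given measures (Agueh and Carlier, 2011). This objective is convex under mixtures, and Kantorovich potentials supply its subgradients. Cuturi and Doucet (2014) used this structure to update the weights on a fixed support. Xu, Zhu and Chen (2026), henceforth XZC, apply the multiplicative update to densities. Their algorithm, FRBary, accepts discrete and continuous inputs and converges at the usual rate for nonsmooth mirror descent, up to a logarithm.

There are reasons to hope for more. The classical $T^{-1/2}$ lower bound uses a new, independent subgradient at each step (Nemirovski and Yudin, 1983), whereas planar Kantorovich potentials form a compact family of semiconcave functions. Several experiments of XZC use steps decaying like $k^{-0.1}$ or $k^{-0.3}$, much more slowly than their theory suggests. In smooth optimization, a change of step sizes alone can improve the exponent (Altschuler and Parrilo, 2025). Finally, the logarithm in the discrete case enters through a smoothing argument and might be an artifact of the proof.

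### 1.1 Our Contribution

We show that the worst case leaves almost no room for improvement.

- **No schedule improves the KL bound.** For $3\le D\le T$, the minimax best-iterate error over all schedules has order $\sqrt{D/T}$, already for one input in the plane. The input and the initial density are chosen after the schedule.
- **Adaptive steps do not help on a fixed support.** One seven-point problem, started from uniform weights and solved with vertex dual solutions, has error $\Omega(T^{-1/2})$ for all step sizes simultaneously.
- **The logarithm is necessary.** With exact potentials and uniform initialization, the bound $O(\log T/\sqrt T)$ is attained for both schedules analyzed by XZC.
- **Nonincreasing schedules gain exactly $\sqrt{\log T}$.** For discrete inputs, uniform initialization and slightly perturbed potentials, their optimal rate is $\sqrt{\log T/T}$.

These results have three limitations. The instances depend on $T$, so faster convergence for a fixed instance or for uniformly regular inputs is not excluded. We do not know whether the perturbation in the last result can be removed. The constants are very small and have not been optimized.

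**Notations.** Throughout,
$$L=10^4,\qquad \tau=10^{-4},\qquad \Omega=[-L-2,L+2]\times[-4,4],\qquad R=\max_{x\in\Omega}\|x\|.$$
We write $B(x,r)$ for a closed disc and $\lambda(x)$ for $\lambda(\{x\})$. The letters $c,C$ denote positive absolute constants.

## 2 Preliminaries

**Wasserstein barycenter.** For probability measures $\mu_1,\dots,\mu_n$ on $\Omega$ and positive weights $w_i$ summing to one, let
$$\mathcal E(\lambda)=\sum_{i=1}^n\frac{w_i}{2}W_2^2(\lambda,\mu_i),\qquad \Delta(\lambda)=\mathcal E(\lambda)-\min\mathcal E .$$

**Transport to a discrete measure.** If $\mu$ has finitely many atoms, a Kantorovich potential from $\lambda$ to $\mu$ can be written as
$$\phi(x)=\tfrac12\|x\|^2-\max_{y\in\operatorname{supp}\mu}a_y(x),\qquad a_y(x)=\langle x,y\rangle+\beta_y .\tag{1}$$
The Laguerre cell $\Lambda(y)$ is the closed subset of $\Omega$ on which $a_y$ attains the maximum. Optimal plans are concentrated on pairs with $x\in\Lambda(y)$. Hence, for every set $J$ of atoms,
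$$\lambda\Big(\bigcup_{y\in J}\Lambda(y)\Big)\ge\mu(J).\tag{2}$$
For $x\in\Lambda(y)$, formula (1) gives
$$\phi(x')-\phi(x)\le\tfrac12\|x'-y\|^2-\tfrac12\|x-y\|^2\qquad(x'\in\Omega),\tag{3}$$
$$\langle x-x',y-y'\rangle\ge0\qquad(x'\in\Lambda(y')).\tag{4}$$

**Mirror descent.** A schedule is a deterministic sequence $\eta_0,\dots,\eta_{T-1}\ge0$. We study
$$\lambda^{k+1}\propto e^{-\eta_kg_k}\lambda^k,\qquad g_k(x)=\sum_{i=1}^nw_i\phi_{\lambda^k\to\mu_i}(x)+\xi_kx_1,\tag{5}$$
where $|\xi_k|\le\tau/4$. Put $S_K=\sum_{k<K}\eta_k$ and $G_K=\sum_{k<K}\eta_kg_k$.

The iteration is *exact* if all $\xi_k=0$. FRBary is the exact iteration started from a density bounded away from zero and infinity. A nonzero $\xi_k$ amounts to translating the inputs by $(-\xi_k,0)$ at step $k$, so it models a small error in their positions.

**Fixed support.** If $\lambda^0$ has finite support $X$, then (5) updates finitely many weights. A potential is *basic* if the bipartite graph on $X$ and $\operatorname{supp}\mu$, with an edge whenever $x\in\Lambda(y)$, is connected. Basic potentials are the vertex solutions of the dual linear program, modulo constants.

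## 3 Hard Instances for Mirror Descent

Both instances have a parameter $0<\varepsilon\le10^{-9}$. We call $\lambda$ *accurate* if
$$\Delta(\lambda)\le\tau^2\varepsilon/4 .$$

**The trapezoid.** There is one input, with two heavy and two light atoms:
$$\mu=(\tfrac12-\varepsilon)(\delta_{h_+}+\delta_{h_-})+\varepsilon(\delta_{l_+}+\delta_{l_-}),\qquad h_\pm=(\pm(L+1),0),\quad l_\pm=(\pm L,1).$$
Thus $\Delta(\lambda)=W_2^2(\lambda,\mu)/2$.

This instance penalizes long steps. Each light atom is a vertex of the convex hull. Whenever its neighborhood is transported elsewhere, the update favors points slightly inside the hull, and the atom loses mass relative to them. It can regain that mass only at a much lower rate.

Both light atoms must therefore be served by their own neighborhoods during most of the run. This requires the masses at the two ends of $\Omega$ to agree up to $O(\varepsilon)$. A step much longer than $\varepsilon$ destroys that agreement, unless the boundary between the left and right cells is nearly central.

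**The hexagons.** Identify $\mathbb R^2$ isometrically with $\{z\in\mathbb R^3:z_1+z_2+z_3=0\}$, and write the three coordinates as $\ell_i(x)=\langle v_i,x\rangle$. Then $\sum_i\ell_i(x)^2=\|x\|^2$ and $\|v_i\|^2=2/3$.

Let $m$ be the largest integer with $3^{-m-3}\ge5\sqrt\varepsilon$, and set
$$\mathcal A=\Big\{\sum_{j=4}^{m+3}\omega_j3^{-j}:\omega_j\in\{0,1\}\Big\}\subset[0,\tfrac1{54}],\qquad N=|\mathcal A|=2^m\ge c\,\varepsilon^{-1/4}.$$
Comparing ternary digits shows that $s+s'=2s''$ in $\mathcal A$ forces $s=s'=s''$, as in Erdős and Turán (1936). For $s\in\mathcal A$ define
$$\begin{aligned}
P_1(s)&=(0,\,1,\,-1), & P_1'(s)&=(0,\,-1+s,\,1-s),\\
P_2(s)&=(1+s,\,-1+s,\,-2s), & P_2'(s)&=(1+s,\,-s,\,-1),\\
P_3(s)&=(-1+2s,\,-s,\,1-s),\quad & P_3'(s)&=(-1+2s,\,1,\,-2s).
\end{aligned}$$
These points have norm below $3/2$. Let $\lambda^\star$ be the law of $P_j(s)$ for uniform $(j,s)\in\{1,2,3\}\times\mathcal A$. The four inputs are
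$$\mu_i=(x\mapsto3\ell_i(x)v_i)_\#\lambda^\star,\quad w_i=\tfrac{1-\varepsilon}3\quad(i\le3),\qquad\mu_4=\lambda^\star,\quad w_4=\varepsilon .$$

This instance penalizes short steps. The primed and unprimed triples have the same three projections, so only the fourth input distinguishes them. Since $P_1$ does not depend on $s$, an accurate iterate must favor the unprimed triple by a factor of roughly $N$. Building that factor takes total step length of order $\varepsilon^{-1}\log N$.

In both instances, all atoms are at distance at least $1$ from $\partial\Omega$.

**Relation to earlier lower bounds.** Oracle lower bounds need a dimension that grows with $T$. This includes the bound of Aguirre and Ostrovskii (2026) for entropy-smooth functions. Such bounds use objectives designed for the purpose, which need not be barycenter functionals. In fixed dimension, Beretta et al. (2026) determine the error of the last Euclidean subgradient iterate under constant steps. Ma and Chen (2026) treat predetermined schedules for smooth gradient descent.

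Chizat (2022) is the closest work on measures. For a class of smooth objectives, he proves an $O(\log k/k)$ bound for multiplicative updates and an $\Omega(1/k)$ lower bound, a mismatch also discussed by Wang (2026). We use his idea that an iterate can concentrate only at a limited speed. Our logarithmic lower bound concerns barycenters and does not settle the question for his class.

**Origin of the ingredients.** The long memory of multiplicative weights was exploited in games by Cai et al. (2024). Configurations with equal projections are classical in tomography (Lorentz, 1949). The link between barycenters and projected marginals is developed by Delon, Gozlan and Saint-Dizier (2023).

## 4 Lower Bound Analysis

If the support lies at the two ends of $\Omega$, a basic potential for the trapezoid never has a central boundary. An accurate iterate then requires an average step of size $O(\varepsilon)$. One extra support point forces a total length of order $1/\varepsilon$, and the following theorem results. All proofs are in the Appendix.

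**Theorem 4.1.** *For every $T\ge1$ there are a set $X\subset\Omega$ of seven points and an input on four of them with the following property. Started from uniform weights on $X$, the exact iteration with basic potentials satisfies*
$$\min_{0\le k\le T}\Delta(\lambda^k)\ge\frac c{\sqrt T}\qquad\text{for all }\eta_0,\dots,\eta_{T-1}\ge0 .$$

The instance does not depend on the steps, so the theorem covers line searches, Polyak steps and rules with full knowledge of the input. In contrast, the ellipsoid method solves this six-dimensional problem to the same accuracy with $O(\log T)$ transport computations.

Reweighting and smoothing the seven points gives a statement about FRBary itself.

**Theorem 4.2.** *Let $3\le D\le T$. For every schedule there are measures $\mu$ and $\lambda^0$ with smooth positive densities on $\Omega$ and $\mathrm{D_{KL}}(\mu\|\lambda^0)\le D$, such that the exact iteration for the single input $\mu$ satisfies*
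$$\min_{0\le k\le T}\Delta(\lambda^k)\ge cR^2\sqrt{D/T}.$$

Theorem 4.1 of XZC bounds the same quantity by $(D+2R^4\sum_{k<T}\eta_k^2)/S_T$. The best constant step makes this $R^2\sqrt{8D/T}$. Their guarantee is therefore optimal in $D$ and $T$, and also in $R$ by dilation. Repeating the input extends Theorem 4.2 to every $n$. Taking products with the uniform measure on a cube extends it to every fixed dimension $d\ge2$.

The initial density in Theorem 4.2 is extremely small on most of $\Omega$. The next two theorems use the uniform initialization instead.

**Theorem 4.3.** *For every sufficiently large $S$ there are four weighted discrete inputs, with atoms at distance at least $1$ from $\partial\Omega$, for which the following holds. If $\lambda^0$ is uniform on $\Omega$ and $S_T\le S$, then iteration (5), exact or not, satisfies*
$$\min_{0\le k\le T}\Delta(\lambda^k)\ge c\,\frac{\log S}S .$$

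Both $\eta_k=T^{-1/2}$ and $\eta_k=(k+1)^{-1/2}$ have $S_T\le2\sqrt T$. Thus the rate $\log T/\sqrt T$ in Theorem 4.2 of XZC is attained.

For longer steps we return to the trapezoid. A central boundary is now possible, but it drains the middle of $\Omega$. Afterwards the boundary can be central only if the two sides are balanced to exponential precision. Exact symmetry maintains such a balance, whereas a tiny perturbation breaks it.

**Theorem 4.4.** *Let $T$ be sufficiently large and $\exp(-T^{1/3})\le\delta\le1/T$. Let $\lambda^0$ be uniform on $\Omega$, and let the $\xi_k$ be independent and uniform on $[-\delta,\delta]$. Consider discrete inputs with atoms at distance at least $1$ from $\partial\Omega$.*

1. *For every nonincreasing schedule there is an instance with at most four inputs such that, with probability at least $1-1/T$,*
$$\min_{0\le k\le T}\Delta(\lambda^k)\ge c\sqrt{\log T/T}.$$
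2. *There is a four-atom input such that every schedule with values in $[\delta,\sqrt T]$, in any order, has $\min_{k\le T}\Delta(\lambda^k)\ge c/\sqrt T$ with probability at least $1-1/T$.*
3. *The constant step $\sqrt{\log T/T}$ gives $\min_{k\le T}\Delta(\lambda^k)\le C\sqrt{\log T/T}$ for every instance.*

Part 3 is the argument of XZC with a retuned step. It is included to show that part 1 is sharp.

## 5 Conclusion

Barycenter problems in the plane already exhibit the worst-case rate of nonsmooth mirror descent. No schedule improves the KL guarantee of FRBary, and its discrete guarantee is exact for the schedules originally analyzed. It remains open whether Theorem 4.4 holds with exact potentials.

## A Technical Details

### A.1 Technical Lemmas

The first three lemmas concern the trapezoid. We call $h_+,l_+$ the right atoms and $h_-,l_-$ the left atoms, and write $\Lambda_k$ for the cells at step $k$. Set
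$$Z_\pm=\{x\in\Omega:\pm x_1\ge L-6\},\qquad B_\pm=B(l_\pm,\tau),\qquad\nu_\pm=(\pm1,2).$$
Markov's inequality for an optimal plan gives $\lambda(B(y,r))\ge\mu(y)-2\Delta(\lambda)/r^2$ for each atom $y$. Every accurate $\lambda$ therefore satisfies
$$\lambda(B_\pm)\ge\varepsilon/2,\qquad\lambda\big(B(h_\pm,2\tau\sqrt\varepsilon)\big)\ge1/4.\tag{6}$$

Define $q_k$ by writing $a_{l_+}(x)-a_{l_-}(x)=2L(x_1-q_k)$ for the potential at step $k$. Call step $k$ *good* if $\Lambda_k(l_+)$ meets $B_+$ and $\Lambda_k(l_-)$ meets $B_-$, and *bad* otherwise. Put
$$U_K=\sum_{k<K,\ k\text{ bad}}\eta_k,\qquad Q_K=\frac1L\sum_{k<K}\eta_k|q_k| .$$

**Lemma A.1.** *At every step the following hold.*

*(a) We have $|q_k|\le L+2$. The cells of the left atoms lie in $\{x_1\le q_k+2\}$, and those of the right atoms lie in $\{x_1\ge q_k-2\}$.*

*(b) With $f_q(t)=t^2/2-L|t-q|$, the function $g_k(x)-f_{q_k}(x_1)$ has oscillation at most $3L$ on $\Omega$.*

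*(c) If the step is good, then $\lambda^k(Z_\pm)\ge\frac12-\varepsilon$.*

*Proof.* By (2), all four cells are nonempty. Hence each difference $a_y-a_{y'}$ vanishes somewhere in $\Omega$, which gives $|q_k|\le L+2$. Up to a constant, $a_{h_\pm}-a_{l_\pm}$ equals $\pm x_1-x_2$, so
$$|a_{h_\pm}-a_{l_\pm}|\le2L+12\quad\text{on }\Omega.$$
On the cell of a left atom we thus have $a_{l_+}\le a_{l_-}+2L+12$, and so $x_1\le q_k+2$. The right side is symmetric, proving (a).

Next, $\max_ya_y$ exceeds $\max(a_{l_+},a_{l_-})=L|x_1-q_k|+x_2+\text{const}$ by an amount in $[0,2L+12]$. The remaining terms of $g_k$, namely $x_2^2/2-x_2+\xi_kx_1$, have oscillation at most $14$. This proves (b).

For (c), take $x^*\in\Lambda_k(l_+)\cap B_+$. By (4), every $x\in\Lambda_k(h_+)$ satisfies
$$x_1-x_2\ge x_1^*-x_2^*\ge L-1-2\tau.$$
Since $x_2\ge-4$, we get $\Lambda_k(h_+)\subset Z_+$. Now apply (2), and argue symmetrically on the left. ∎

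The next two lemmas assume that
$$\lambda^0(Z_\pm)>0,\qquad\lambda^0(A-\tau\nu_\pm)\ge\lambda^0(A)\quad\text{for all Borel }A\subset B_\pm.\tag{H}$$
The uniform measure on $\Omega$ satisfies (H).

**Lemma A.2.** *Assume (H). If $\lambda^K$ is accurate and $S_K\ge1/\varepsilon$, then $U_K\le S_K/500$.*

*Proof.* For one of the two signs, the steps $k<K$ with $\Lambda_k(l_\pm)\cap B_\pm=\emptyset$ have total length at least $U_K/2$. Fix this sign and drop it from the notation.

Direct computation gives $\langle\nu,l-y\rangle\ge1$ for the three atoms $y\ne l$. For $x\in B\cap\Lambda_k(y)$, inequality (3) and $\|\nu\|=\sqrt5$ yield
$$g_k(x-\tau\nu)-g_k(x)\le-\tau\langle\nu,x-y\rangle+\tfrac52\tau^2+\tau|\xi_k|\le-\tau\mathbf 1_{\{y\ne l\}}+5\tau^2 .$$
Summing over the steps gives
$$G_K(x-\tau\nu)-G_K(x)\le5\tau^2S_K-\tau U_K/2\qquad(x\in B).$$
By (H), $\int_Be^{-G_K(x-\tau\nu)}\,d\lambda^0(x)\le\int_\Omega e^{-G_K}\,d\lambda^0$. Together with (6), this shows
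$$\varepsilon/2\le\lambda^K(B)\le\exp\big(5\tau^2S_K-\tau U_K/2\big).$$
Thus $U_K\le10\tau S_K+(2/\tau)\log(2/\varepsilon)$. For $\varepsilon\le10^{-9}$, the last term is at most $10^{-3}/\varepsilon\le10^{-3}S_K$. ∎

**Lemma A.3.** *Under the assumptions of Lemma A.2, $Q_K\le S_K/100+\varepsilon K$.*

*Proof.* Let $\theta_k=\log\big(\lambda^k(Z_+)/\lambda^k(Z_-)\big)$. For $|q|\le L+2$, the function $f_q$ is $(2L+2)$-Lipschitz on $[-L-2,L+2]$, and $f_q(L+2)-f_q(-L-2)=2Lq$. Each of $Z_\pm$ has width $8$. By Lemma A.1(b), for $x\in Z_+$ and $x'\in Z_-$,
$$|g_k(x)-g_k(x')-2Lq_k|\le16(2L+2)+3L\le40L .$$
Consequently $|\theta_{k+1}-\theta_k+2L\eta_kq_k|\le40L\eta_k$.

At a good step, Lemma A.1(c) gives $|\theta_k|\le\log\frac{1+2\varepsilon}{1-2\varepsilon}\le5\varepsilon$, so
$$|\theta_{k+1}|-|\theta_k|\ge\eta_k(2L|q_k|-40L)-10\varepsilon .$$
At a bad step, using $4L|q_k|\le5L^2$,
$$|\theta_{k+1}|-|\theta_k|\ge-\eta_k(2L|q_k|+40L)\ge\eta_k(2L|q_k|-40L)-5L^2\eta_k .$$
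By (6), $|\theta_K|\le\log3$. Summing over $k<K$, we obtain
$$2L^2Q_K\le40LS_K+5L^2U_K+10\varepsilon K+\log3 .$$
Lemma A.2 now gives $Q_K\le0.007S_K+\varepsilon K+1$. The claim follows since $S_K\ge10^9$. ∎

The last lemma holds for arbitrary discrete inputs.

**Lemma A.4.** *Let $\lambda^0$ be uniform on $\Omega$, let $\rho$ be the continuous density of $\lambda^K$, and let $S\ge S_K$ be positive. Whenever the points and discs involved lie in $\Omega$,*
$$\rho(x+z)\rho(x-z)\ge e^{-S\|z\|^2}\rho(x)^2,\qquad\rho(x)\le S\,\lambda^K\big(B(x,S^{-1/2})\big).$$

*Proof.* We have $\rho\propto e^{-G_K}$, and $G_K-S\|x\|^2/2$ is concave by (1). This gives the first inequality. It implies $\rho(x+z)+\rho(x-z)\ge2e^{-1/2}\rho(x)$ for $\|z\|\le S^{-1/2}$. Integrate over these $z$ and use $\pi e^{-1/2}>1$. ∎

### A.2 Proof of Theorem 4.1

Take the trapezoid and let
$$X=\{h_+,h_-,l_+,l_-,l'_+,l'_-,h'\},\qquad l'_\pm=l_\pm-\tau\nu_\pm,\qquad h'=h_++(0,\sqrt\varepsilon).$$
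Then $X\subset Z_+\cup Z_-$. We prove a slightly more general statement.

**Lemma A.5.** *Let $D\ge3$, and let $p$ be a positive probability vector on $X$ with*
$$p(l'_\pm)\ge p(l_\pm),\qquad p(h')\ge e^{D-3}p(h_+).\tag{7}$$
*Run the exact iteration from $p$ with basic potentials and any nonnegative steps. If $\lambda^K$ is accurate, then $K\ge D/(2\varepsilon^2)$.*

*Proof.* By (6), $\lambda^K(h_+)\ge1/4$. The point $h'$ is at distance $\sqrt\varepsilon$ from $\operatorname{supp}\mu$, so accuracy gives $\lambda^K(h')\le\tau^2/2$.

Every atom of $\mu$ has nonnegative second coordinate, so (3) gives $g_k(h')-g_k(h_+)\le\varepsilon/2$. Therefore
$$2\tau^2\ge\frac{\lambda^K(h')}{\lambda^K(h_+)}\ge e^{D-3-\varepsilon S_K/2},$$
which implies $S_K\ge2D/\varepsilon$.

The graph of a basic potential is connected. Hence some point of $X\cap Z_+$ lies in the cell of a left atom, or some point of $X\cap Z_-$ lies in the cell of a right atom. By Lemma A.1(a), $|q_k|\ge L-8$ at every step, so $Q_K\ge S_K/2$.

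Since $X\cap B_\pm=\{l_\pm\}$, condition (7) implies (H). Lemma A.3 yields $\varepsilon K\ge0.49S_K\ge0.98D/\varepsilon$. ∎

Uniform weights satisfy (7) with $D=3$. For $\varepsilon=10^{-9}/\sqrt T$, no iterate with $K\le T$ is accurate. This proves Theorem 4.1. ∎

### A.3 Proof of Theorem 4.2

Fix the schedule. Take the trapezoid $\mu$ and the set $X$ with $\varepsilon=10^{-9}\sqrt{D/T}$.

*Choice of weights.* Consider the probability vectors $p$ on $X$ that give each point other than $h'$ a weight in $(e^{-D},2e^{-D})$ and satisfy $p(l'_\pm)>p(l_\pm)$. They form a nonempty open subset of the simplex. Each has $p(h')>1-12e^{-3}>0.4$, so it satisfies (7). Each also has $\mathrm{D_{KL}}(\mu\|p)\le D$.

Call a positive probability vector $\lambda$ *degenerate* if $\lambda(A)=\mu(J)$ for some nonempty proper $A\subset X$ and some set $J$ of atoms. Degenerate vectors form a null set. If $\lambda$ is not degenerate, every optimal potential is basic. Indeed, each connected component of its graph, with vertex classes $A$ and $J$, has $\lambda(A)=\mu(J)>0$, which forces $A=X$.

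Up to constants there are finitely many basic potentials, because a connected graph determines the potential. For a fixed sequence of $k\le T$ of them, the map $p\mapsto\lambda^k$ defined by (5) is a diffeomorphism of the open simplex. We can therefore choose $p$ in our open set so that none of these finitely many images, including $p$ itself, is degenerate.

By induction, every exact run from $p$ uses only basic potentials. By Lemma A.5, every such run satisfies
$$\tfrac12W_2^2(\lambda^k,\mu)>\tau^2\varepsilon/4\qquad(0\le k\le T).\tag{8}$$

*Smoothing.* For $0<\sigma<1$, let $\zeta_\sigma$ be a smooth probability density supported in $B(0,\sigma)$. Put
$$\mu_\sigma=(1-\sigma)\,\mu*\zeta_\sigma+\sigma\,\mathrm{Unif}(\Omega),\qquad\lambda^0_\sigma=(1-\sigma)\,p*\zeta_\sigma+\sigma\,\mathrm{Unif}(\Omega).$$
Both have smooth positive densities. The data processing inequality gives $\mathrm{D_{KL}}(\mu_\sigma\|\lambda_\sigma^0)\le D$.

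Let $\lambda^k_\sigma$ be the exact iterates for this instance. Let $(\phi_{k,\sigma},\psi_{k,\sigma})$ be the corresponding pairs of conjugate potentials, normalized by $\phi_{k,\sigma}(0)=0$. They are uniformly bounded and $2R$-Lipschitz. Along some sequence $\sigma\to0$, they converge uniformly to pairs $(\phi_k,\psi_k)$ for all $k<T$.

By induction, $\lambda_\sigma^k$ converges weakly, and hence in $W_2$, to $\lambda^k$, where $\lambda^0=p$ and $\lambda^{k+1}\propto e^{-\eta_k\phi_k}\lambda^k$. Dual feasibility and the identity
$$\int\phi_{k,\sigma}\,d\lambda^k_\sigma+\int\psi_{k,\sigma}\,d\mu_\sigma=\tfrac12W_2^2(\lambda^k_\sigma,\mu_\sigma)$$
pass to the limit. So $\phi_k$ is an optimal potential from $\lambda^k$ to $\mu$. By complementary slackness, it has the form (1) on $X$.

The limit is thus an exact run from $p$, and it satisfies (8). These finitely many strict inequalities persist for $(\lambda_\sigma^k,\mu_\sigma)$ at some $\sigma>0$. Since $R$ is an absolute constant, the theorem follows. ∎

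### A.4 Proof of Theorem 4.3

Take the hexagon instance. We show that, for sufficiently small $\varepsilon$, every accurate $\lambda^K$ satisfies
$$S_K\ge\frac{\log(1/\varepsilon)}{100\,\varepsilon}.\tag{9}$$
The theorem follows by taking $\varepsilon=\log S/(400S)$, for which the right side exceeds $S$ when $S$ is large.

*The objective.* For $i\le3$, let $\Gamma_i$ be the largest value of $\mathbb E[\ell_i(Y)V_i]$ over couplings of $Y\sim\lambda$ and $V_i\sim\ell_{i\#}\lambda^\star$. Up to constants independent of $\lambda$,
$$W_2^2(\lambda,\mu_i)=\mathbb E\|Y\|^2-6\Gamma_i,\qquad W_2^2(\ell_{i\#}\lambda,\ell_{i\#}\lambda^\star)=\mathbb E\,\ell_i(Y)^2-2\Gamma_i .$$
Since $\sum_i\ell_i^2=\|\cdot\|^2$, it follows that
$$\Delta(\lambda)=\frac{1-\varepsilon}2\sum_{i=1}^3W_2^2(\ell_{i\#}\lambda,\ell_{i\#}\lambda^\star)+\frac\varepsilon2W_2^2(\lambda,\lambda^\star).\tag{10}$$
Indeed, the right side differs from $\mathcal E$ by a constant, is nonnegative, and vanishes at $\lambda^\star$.

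*Locating the mass.* Let $\lambda^K$ be accurate, let $Y\sim\lambda^K$, and put $r=\sqrt\varepsilon$. On one probability space, couple $Y$ optimally with $Y^\star\sim\lambda^\star$, and couple each $\ell_i(Y)$ optimally with $V_i\sim\ell_{i\#}\lambda^\star$. Let $V=(V_1,V_2,V_3)\in\mathbb R^3$.

By (10), $\mathbb E\|Y-V\|^2\le\tau^2\varepsilon$ and $\mathbb E\|Y-Y^\star\|^2\le\tau^2$. With probability at least $0.99$, we therefore have $\|Y-V\|\le r$ and $\|Y-Y^\star\|\le1/2$. We claim that $V$ is then an atom of $\lambda^\star$.

First, $V_1+V_2+V_3$ is a multiple of $3^{-m-3}\ge5r$ and has absolute value at most $\sqrt3\,r$. Hence it is zero.

Second, the $i$th coordinates of the families $P_1,P_2,P_3$ lie within $1/27$ of three different integers. So if $Y^\star$ belongs to family $j$, then $V_i=\ell_i(P_j(s_i))$ for some $s_i\in\mathcal A$. For $j=1$ this means $V=P_1$. For $j=2$ or $j=3$, the zero sum reads $s_1+s_2=2s_3$ or $s_2+s_3=2s_1$, respectively. In both cases the $s_i$ coincide, proving the claim.

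The map $\ell_1$ is injective on $\operatorname{supp}\lambda^\star$. Let $P$ be the atom with $\ell_1(P)=V_1$. Then $P\sim\lambda^\star$, and $\|Y-P\|\le r$ with probability at least $0.99$.

Call an atom $a$ *covered* if $\lambda^K(B(a,r))\ge\lambda^\star(a)/2$. An uncovered atom has $\mathbb P(P=a,\ \|Y-a\|>r)\ge\lambda^\star(a)/2$, so the uncovered atoms have total mass at most $1/50$. Thus $P_1$ is covered, and $P_2(s),P_3(s)$ are both covered for all but at most $3N/50$ values of $s$.

*Choosing one hexagon.* In each of the five families other than $P_1$, distinct points are at least $5\sqrt2\,r>6r$ apart. The discs of radius $3r$ about the points of one family are therefore disjoint. By Markov's inequality, for at least half of the $s\in\mathcal A$, the five corresponding discs have total $\lambda^K$-mass at most $10/N$. Fix such an $s$ for which $P_2(s)$ and $P_3(s)$ are covered, and omit it from the notation.

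Let $\rho$ be the density of $\lambda^K$, and put $\bar S=\max(S_K,1/\varepsilon)$ and $t=\varepsilon\bar S\ge1$. Since $\bar S^{-1/2}\le r$, Lemma A.4 gives $\rho\le10\bar S/N$ within distance $2r$ of the five points. It also gives $\rho\le\bar S$ within distance $2r$ of $P_1$.

For $j=2,3$, coverage provides $x\in B(P_j,r)$ with $\rho(x)\ge1/(6\pi N\varepsilon)$. By Lemma A.4,
$$\rho(P_j)\ge\frac{e^{-t}\rho(x)^2}{\rho(2x-P_j)}\ge c\,t^{-2}e^{-t}\,\frac{\bar S}N .$$
The same argument gives $\rho(P_1)\ge c\,t^{-2}e^{-t}\bar S$. Hence
$$\prod_{j=1}^3\frac{\rho(P_j)}{\rho(P_j')}\ge cNt^{-6}e^{-3t}\ge cNe^{-9t}.\tag{11}$$

*Cancellation.* For each $i$, the triples $(\ell_i(P_j))_j$ and $(\ell_i(P_j'))_j$ are permutations of each other. Thus $\sum_j[F(P_j')-F(P_j)]=0$ whenever $F$ is a sum of functions of the individual $\ell_i$. By (1), this applies to the potentials of $\mu_1,\mu_2,\mu_3$. It also applies to the linear term $\xi_kx_1$.

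For the potential of $\mu_4$, inequality (3) bounds each of the three differences by $9/2$. Therefore
$$\prod_{j=1}^3\frac{\rho(P_j)}{\rho(P_j')}=\exp\sum_{j=1}^3\big[G_K(P_j')-G_K(P_j)\big]\le e^{14\varepsilon S_K}\le e^{14t}.$$
With (11), this gives $e^{23t}\ge c\,\varepsilon^{-1/4}$. For small $\varepsilon$ we conclude that $t\ge\log(1/\varepsilon)/100>1$. Hence $\bar S=S_K$, and (9) holds. ∎

### A.5 Proof of Theorem 4.4

**Lemma A.6.** *Take the trapezoid, the uniform initialization, and independent $\xi_k$ uniform on $[-\delta,\delta]$, where $0<\delta\le\varepsilon$. Suppose that the schedule is nonincreasing or takes values in $[\delta,1/(4\varepsilon)]$. With probability at least $1-T\delta^{-2}e^{-1/\varepsilon}$, every accurate $\lambda^K$ with $K\le T$ satisfies*
$$1/\varepsilon<S_K<200\,\varepsilon K .$$

*Proof.* Split $\Omega$ into $M=\{|x_1|\le L/6\}$ and $H_\pm=\{\pm x_1>L/6\}$. Let $\vartheta_k=\log\big(\lambda^k(H_+)/\lambda^k(H_-)\big)$.

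*Exponentially precise balance is unlikely.* Given $\xi_0,\dots,\xi_{k-2}$, the iterate $\lambda^{k-1}$ and its potential are fixed, and
$$\frac{\partial\vartheta_k}{\partial\xi_{k-1}}=-\eta_{k-1}\big(\mathbb E_{\lambda^k}[x_1\mid H_+]-\mathbb E_{\lambda^k}[x_1\mid H_-]\big)\le-\frac{L\eta_{k-1}}3 .$$
If $\eta_{k-1}\ge\delta$, the event $|\vartheta_k|\le3e^{-1/\varepsilon}$ thus has probability at most $\delta^{-2}e^{-1/\varepsilon}$. By a union bound, with the stated probability,
$$|\vartheta_k|>3e^{-1/\varepsilon}\quad\text{whenever }1\le k\le T\text{ and }\eta_{k-1}\ge\delta.\tag{12}$$
Assume (12), let $\lambda^K$ be accurate, and write $S=S_K$.

*The lower bound on $S$.* If $S\le1/\varepsilon$, Lemma A.4 bounds the density on $B(h_+,2\tau\sqrt\varepsilon)$ by $1/\varepsilon$. That disc then has mass at most $4\pi\tau^2$, contradicting (6). Hence $S>1/\varepsilon$.

*A late step with a central boundary.* Suppose that $S\ge200\varepsilon K$. Lemma A.3 gives $Q_K\le0.015S$.

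Every step is at most $S/4$. This is immediate for schedules bounded by $1/(4\varepsilon)$. For nonincreasing schedules, note that $\lambda^0(Z_+)<1/4$, so step $0$ is bad by Lemma A.1(c). Lemma A.2 then gives $\eta_0\le S/500$.

Among the steps $k<K$:

- those with $S_k<S/4$ have total length at most $S/2$;
- those with $|q_k|>L/8$ have total length at most $8Q_K\le0.12S$;
- those with $\eta_k<\varepsilon$ have total length at most $S/200$.

These bounds sum to less than $S$. Hence some $k<K$ has $S_k\ge S/4$, $|q_k|\le L/8$ and $\eta_k\ge\varepsilon$. In particular $k\ge1$, and $\eta_{k-1}\ge\delta$ for both types of schedule.

*The middle is almost empty at that step.* We have $f_0(t)=\frac12(|t|-L)^2-\frac12L^2$ and $|f_q-f_0|\le L|q|$. For $x\in M$ and $x'\in Z_+$, Lemma A.1(b) gives
$$g_j(x)-g_j(x')\ge\tfrac{25}{72}L^2-18-2L|q_j|-3L\ge\tfrac13L^2-2L|q_j| .$$
Summing over $j<k$,
$$G_k(x)-G_k(x')\ge L^2(S_k/3-2Q_K)\ge L^2S/20 .$$
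The area of $M$ is $L/24$ times that of $Z_+$, so
$$\lambda^k(M)\le\frac L{24}e^{-L^2S/20}\le e^{-1/\varepsilon}.$$

Since $|q_k|\le L/8$, Lemma A.1(a) and (2) show that $M\cup H_+$ and $M\cup H_-$ each have mass at least $1/2$. Both $\lambda^k(H_+)$ and $\lambda^k(H_-)$ therefore lie in $[\frac12-e^{-1/\varepsilon},\frac12]$. This gives $|\vartheta_k|\le3e^{-1/\varepsilon}$, contradicting (12). ∎

*Part 1.* If $S_T\le\sqrt{T\log T}$, apply Theorem 4.3 with $S=\sqrt{T\log T}$.

Otherwise take the trapezoid with $\varepsilon=\frac1{200}\sqrt{\log T/T}$. As the steps are nonincreasing, $S_K\ge KS_T/T\ge200\varepsilon K$ for all $K\le T$. By Lemma A.6, the probability that some iterate is accurate is at most
$$T\exp\Big(2T^{1/3}-200\sqrt{T/\log T}\Big),$$
which is below $1/T$ for large $T$.

*Part 2.* Take the trapezoid with $\varepsilon=1/(15\sqrt T)$, so that $\sqrt T\le1/(4\varepsilon)$. On the event of Lemma A.6, an accurate iterate requires $K>1/(200\varepsilon^2)>T$. That event fails with probability at most $T\exp(2T^{1/3}-15\sqrt T)\le1/T$.

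*Part 3.* We use two facts from the proofs of Theorems 4.1 and 4.2 of XZC. First, for bounded $g_k$ and any probability measure $\gamma$,
$$\sum_{k<T}\eta_k\int g_k\,d(\lambda^k-\gamma)\le\mathrm{D_{KL}}(\gamma\|\lambda^0)+\frac12\sum_{k<T}\eta_k^2\|g_k\|_\infty^2 .$$
Second, for the inputs considered here, smoothing a barycenter at scale $T^{-1/2}$ produces $\gamma$ with $\Delta(\gamma)\le C/\sqrt T$ and $\mathrm{D_{KL}}(\gamma\|\lambda^0)\le C\log T$.

Normalize each potential to have minimum zero. Then $\|g_k\|_\infty\le2R^2+R\delta$ by (3). The subgradient inequality gives
$$\mathcal E(\lambda^k)-\mathcal E(\gamma)\le\int g_k\,d(\lambda^k-\gamma)+2R\delta.$$
For a constant step $\eta$, we obtain
$$\min_{k\le T}\Delta(\lambda^k)\le C\Big(\frac{\log T}{\eta T}+\eta+\frac1{\sqrt T}+\delta\Big).$$
Taking $\eta=\sqrt{\log T/T}$ completes the proof. ∎
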